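# Higher structured stability radii of dissipative Hamiltonian systems: dimension-free approximation in the energy norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dissipative Hamiltonian (DH) system $\dot x=(J-R)Qx$ stays stable when $J$ and $R$ are perturbed within their structure, but it can acquire undamped modes. The known structured stability radius is the distance to the first such mode. We treat the distance $r_k$ to the DH systems with $k$ undamped modes, for every $k$, with $Q$ fixed and perturbations measured in the energy-weighted spectral norm. We construct a perturbation that is optimal up to an absolute constant, independent of $k$, of the dimension and of the coefficients. In exact arithmetic, the construction uses $O(k)$ semidefinite programs and spectral decompositions at each of logarithmically many levels. The constant is not evaluated. For real systems, the real and complex radii differ by a factor less than $23$. Approximating $r_k$ within a factor less than $2/\sqrt3$ is NP-hard. If the energy weighting is dropped, or if the dissipation may only decrease, even a factor $2^n$ is NP-hard for systems of order $n$.

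**Keywords:** dissipative Hamiltonian system, structured stability radius, undamped modes, staircase form, almost commuting matrices, semidefinite programming

**MSC:** 93D09, 93B20, 65F15, 90C22

**Novelty statement.**

- For every $k$, the energy-norm distance to $k$ undamped modes is approximated within a dimension-free factor, and a corresponding perturbation is constructed (Theorem 4.3).
- One semidefinite program bounds these distances from both sides, with a trade-off in the number of modes that is optimal up to a constant (Theorem 3.5).
- Real and complex structured radii in the energy norm are shown to be equivalent (Theorem 3.7).
- Lossless port-Hamiltonian systems are reduced in order with a backward error that is optimal up to an absolute constant (Corollary 4.4).
- Hardness results delimit these statements (Theorem 5.2).

## 1 Introduction

The free motion of a linear port-Hamiltonian system is governed by a *dissipative Hamiltonian (DH) system*
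$$\dot x=(J-R)Qx,\qquad J^*=-J,\quad R\ge0,\quad Q>0, \tag{1.1}$$
with coefficients in $\mathbb C^{n,n}$. The energy $x^*Qx$ never increases, so (1.1) is stable. Its purely imaginary eigenvalues belong to *undamped modes*, along which no energy is lost. The staircase form [1] collects these modes in a decoupled block.

The size of this block, like the rank of a matrix, depends discontinuously on the data. For an uncertain model one therefore wants to know how many undamped modes are compatible with the uncertainty. In the case of rank, the singular values answer the analogous question. For DH systems the corresponding numbers are the *higher stability radii* $r_1\le\dots\le r_n$, where $r_k$ is the norm of the smallest structure-preserving perturbation of $J$ and $R$ that results in $k$ undamped modes.

The first radius is well understood. Perturbations of a single coefficient were treated in [19], and real perturbations of $R$ in [20]. Lower bounds for joint perturbations of $J$ and $R$ appear in [3]. Benner, Mehrmann, Prajapati and Sharma [5] obtained an exact formula, which for $Q=I$ reads
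$$r_1=\min_{\omega\in\mathbb R}\sigma_{\min}\begin{bmatrix}R\\ i\omega I-J\end{bmatrix}. \tag{1.2}$$
They have since extended their analysis to descriptor systems [6]. For $k>1$ new effects appear.

**Example 1.1.** Let $Q=I$.

(a) Let $J$ be tridiagonal with zero diagonal and $J_{j+1,j}=1=-J_{j,j+1}$, and let $R=e_1e_1^*$. This chain is in staircase form, and every rank decision in it concerns the number $1$. Nevertheless, a perturbation of norm $O(1/\ell)$ leaves at most $\ell$ modes damped, whatever $n$ is (Remark 3.3).

(b) Let $J=iL\operatorname{diag}(1,\dots,n)$ with $L\to\infty$. For both $R=I$ and $R=n^{-1/2}\mathbf 1\mathbf 1^T$, removing the damping of any one mode costs $1$ in the limit. Yet $r_k=1$ in the first case and $r_k\to\sqrt k$ in the second (Lemmas 2.2 and 5.1). Thus modes interact even when their frequencies are far apart.

The closest earlier work for $k>1$ concerns unstructured problems. Formula (1.2) is an instance of Eising's expression for the distance to uncontrollability [12]. Kressner, Mengi, Nakić and Truhar [17] characterize, under nondegeneracy assumptions, the distance from a rectangular pencil to the pencils with $k$ eigenvalues. Their characterization is a nonconvex singular value optimization in $O(k^2)$ parameters. Staircase algorithms give upper bounds for such distances, but they can miss nearby structures [11]. To the best of our knowledge, no efficient method with a dimension-free guarantee has been given for $r_k$.

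Our main result is such a method. In the energy-weighted norm, it returns a number $\varepsilon$ and a structure-preserving perturbation with at least $k$ undamped modes such that
$$\varepsilon<r_k\le|||(\Delta_J,\Delta_R)|||\le C\varepsilon,$$
where $C$ is an absolute constant. The result is theoretical. The constant comes from a compactness argument, and spectral decompositions and semidefinite programs (SDPs) are counted as exact operations.

Section 2 defines the radii and collects auxiliary results. Section 3 develops two ways of constructing almost undamped subspaces, derives the semidefinite bounds and treats real perturbations. Section 4 contains the algorithm and the main theorem. Section 5 proves the hardness results.

## 2 Preliminaries

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $[A,B]=AB-BA$. The positive part of a Hermitian matrix $A$ is $A_+$. All projectors are orthogonal, and $P^\perp=I-P$. Following [5], let
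$$S_i=\{(\Delta_J,\Delta_R):\Delta_J^*=-\Delta_J,\ \Delta_R^*=\Delta_R,\ R+\Delta_R\ge0\},$$
and let $S_d$ be the subset on which $\Delta_R\le0$. We use the energy-weighted norm
$$|||(\Delta_J,\Delta_R)|||=\big(\|Q^{1/2}\Delta_JQ^{1/2}\|^2+\|Q^{1/2}\Delta_RQ^{1/2}\|^2\big)^{1/2}. \tag{2.1}$$

**Definition 2.1.** For $1\le k\le n$, the *$k$-th structured stability radius* $r_k$ is the infimum of (2.1) over all $(\Delta_J,\Delta_R)\in S_i$ for which $(J+\Delta_J-R-\Delta_R)Q$ has at least $k$ eigenvalues on $i\mathbb R$, counted with multiplicity. For real $J,R,Q$, the radius $r_k^{\mathbb R}$ is defined in the same way with real perturbations.

For $Q=I$, (2.1) is the unweighted norm used in [5]. For general $Q$, our approximation guarantees carry over to the unweighted norm with an extra factor $\|Q\|\|Q^{-1}\|$. Theorem 5.2(c) shows that some dependence on $Q$ must then be expected.

Replacing $J,R$ by $Q^{1/2}JQ^{1/2},Q^{1/2}RQ^{1/2}$, **we assume $Q=I$ until Section 5.** For a projector $P$, put
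$$\rho(P)=\big(\|P^\perp JP\|^2+\|RP\|^2\big)^{1/2}.$$
Since $J$ is skew-Hermitian, $\|P^\perp JP\|=\|[J,P]\|$. The following lemma uses a norm-preserving Hermitian extension in the sense of Krein; see [10].

**Lemma 2.2.** *We have $r_k=\min\{\rho(P):\operatorname{rank}P\ge k\}$, and the minimum is attained at rank $k$. Every projector $P$ yields an explicit perturbation in $S_i$ of norm $\rho(P)$ with at least $\operatorname{rank}P$ undamped modes. This perturbation is real if $J,R,P$ are real.*

*Proof.* Let $J'-R'$ be a DH matrix. If $(J'-R')x=i\omega x$, then $x^*R'x=0$, so $R'x=0$ and $J'x=i\omega x$. Thus $x$ is also an eigenvector of the adjoint, and $i\omega$ is semisimple. If the perturbed matrix has $k$ imaginary eigenvalues, let $P$ project onto the span of $k$ independent eigenvectors for them. Then $P^\perp JP=-P^\perp\Delta_JP$ and $RP=-\Delta_RP$. Hence $\rho(P)\le|||(\Delta_J,\Delta_R)|||$.

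Conversely, let $P=UU^*$ with $U^*U=I$. Put $\sigma=\|RP\|$, $M=R+\sigma I$, and
$$\Delta_J=-P^\perp JP-PJP^\perp,\qquad \Delta_R=\sigma I-MU(U^*MU)^{-1}U^*M,$$
with $\Delta_R=0$ if $\sigma=0$. Then $J+\Delta_J$ commutes with $P$, and $\|\Delta_J\|=\|P^\perp JP\|$. For $\sigma>0$, the matrix $R+\Delta_R=M-MU(U^*MU)^{-1}U^*M$ is positive semidefinite and annihilates $U$. The inequality $U^*R^2U\le\sigma^2I$ is equivalent to $U^*M^2U\le2\sigma U^*MU$, which gives $-\sigma I\le\Delta_R\le\sigma I$. Since $\Delta_RP=-RP$, we have $\|\Delta_R\|=\sigma$. The minimum is attained by compactness. ∎

For $T\in\mathbb C^{n,p}$ and skew-Hermitian $\Lambda\in\mathbb C^{p,p}$, define the residual
$$G(T,\Lambda)=\begin{bmatrix}JT-T\Lambda\\ RT\end{bmatrix}.$$
Such pairs have a convex description in which the frequencies do not appear. Let $\mathcal C$ be the cone of Hermitian pairs $(Y,N)$ for which some $Z$ satisfies
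$$\begin{bmatrix}Y&Z^*\\ Z&N\end{bmatrix}\ge0,\qquad [J,Y]=Z+Z^*. \tag{2.2}$$
For $(Y,N)\in\mathcal C$ with $Y\neq0$, define $\phi(Y,N)\ge0$ by
$$\phi(Y,N)^2=\max\Big\{\|N\|+\|RYR\|,\ \frac{\operatorname{tr}(N+RYR)}{\operatorname{tr}Y}\Big\}.$$
When $\operatorname{tr}Y$ is fixed, an upper bound on $\phi^2$ is a semidefinite constraint. The next factorization is familiar from Rantzer's proof of the Kalman–Yakubovich–Popov lemma [21].

**Lemma 2.3.** *Let $(Y,N)\in\mathcal C$ with $Y\ne0$. Then one can compute $T$ and a diagonal skew-Hermitian $\Lambda$ with $TT^*=Y$ and*
$$\|G(T,\Lambda)\|\le\phi(Y,N),\qquad \|G(T,\Lambda)\|_F\le\phi(Y,N)\sqrt{\operatorname{tr}Y}.$$

*Proof.* Factor $Y=TT^*$ with $T$ of full column rank. The inequality in (2.2) gives $Z=WT^*$ with $WW^*\le N$. For $A=JT-W$, the equation in (2.2) reads $AT^*+TA^*=0$. Thus $A=T\Lambda$ with $\Lambda=-A^*T(T^*T)^{-1}$, and $T(\Lambda+\Lambda^*)T^*=0$ shows that $\Lambda$ is skew-Hermitian. Multiplying $T$ and $W$ on the right by a unitary matrix makes $\Lambda$ diagonal. The bounds follow from $JT-T\Lambda=W$. ∎

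We also need a one-sided form of the barrier method of Batson, Spielman and Srivastava [4, 22]. We include the short proof.

**Lemma 2.4.** *Let $B=\sum_ip_iv_iv_i^*\ne0$ be a finite sum with $p_i\ge0$ and $\sum_ip_i=1$. For every $m$ one can greedily choose indices $i_1,\dots,i_m$, with repetitions allowed, such that*
$$\Big\|\sum_{j=1}^mv_{i_j}v_{i_j}^*\Big\|\le2\operatorname{tr}B+2m\|B\|.$$

*Proof.* We maintain a partial sum $A$ and a number $u$ such that $A<uI$ and $\Phi:=\operatorname{tr}B(uI-A)^{-1}\le1/2$. Start with $A=0$ and $u=2\operatorname{tr}B$.

In one step, put $u'=u+2\|B\|$, $H=(u'I-A)^{-1}$ and $\gamma=\Phi-\operatorname{tr}BH$. The resolvent identity gives $\gamma\ge2\|B\|\operatorname{tr}BH^2>0$. The $p$-weighted mean of $v_i^*Hv_i+v_i^*HBHv_i/\gamma$ is
$$\operatorname{tr}BH+\operatorname{tr}(BHBH)/\gamma<\tfrac12+\tfrac12.$$
Choose $v=v_i$ for which this quantity is less than $1$. Then $A+vv^*<u'I$. By the Sherman–Morrison formula, the new potential is $\operatorname{tr}BH+v^*HBHv/(1-v^*Hv)\le\Phi$. ∎

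## 3 Higher stability radii under structure-preserving perturbations

By Lemma 2.2, we must find projectors of large rank with small $\rho$. A convex relaxation only provides matrices $0\le X\le I$. Section 3.1 extracts a projector from the large eigenvalues of such a matrix, and Section 3.2 obtains further modes from the small ones.

### 3.1 Projectors that almost commute with $J$

A spectral projector of $X$ need not almost commute with $J$ when $X$ does. The existence of a substitute follows from Lin's theorem [18] in the quantitative form of Kachkovskiy and Safarov [16]. Since we need to compute it, we give a direct construction. The reduction to block tridiagonal form follows Davidson [9] and Hastings [15]. The use of a unitary polar factor and of a quotient algebra follows Friis and Rørdam [13].

**Lemma 3.1.** *For every $\eta>0$ there is a constant $c_0(\eta)$ with the following property. If $A=A^*$, $\|A\|\le1$ and $\|[J,A]\|\le1$, then one can compute a projector $P$ with*
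$$\|[J,P]\|\le c_0(\eta),\qquad\|PA-A_+\|\le\eta.$$
*The number of spectral decompositions required is bounded in terms of $\eta$ alone.*

*Proof.* We construct $P$ for an integer parameter $L\ge2$.

*Step 1: block tridiagonal form.* Let $\kappa$ be the probability density proportional to $(\sin(t/4)/t)^4$. It has a finite first absolute moment, and its Fourier transform $\hat\kappa$ vanishes outside $(-1,1)$. Put
$$A_L=\int_{\mathbb R}\kappa(t)e^{tJ/L}Ae^{-tJ/L}\,dt.$$
Then $\|A_L\|\le1$ and $\|A_L-A\|\le L^{-1}\int|t|\kappa(t)\,dt$. In an eigenbasis of $J$, with eigenvalues $i\omega_a$, the entries of $A_L$ are $\hat\kappa((\omega_a-\omega_b)/L)A_{ab}$. Hence $A_L$ is block tridiagonal with respect to the spectral subspaces $\mathcal H_l$ of $-iJ$ for the intervals $[lL,(l+1)L)$, $l\in\mathbb Z$.

Let $E_m$ project onto $\mathcal H_{mL}\oplus\dots\oplus\mathcal H_{mL+L-1}$, and write
$$A_L=B+D_0+D_1,\qquad B=\sum_mE_mA_LE_m.$$
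Here $D_0$ consists of the couplings between $\mathcal H_{mL-1}$ and $\mathcal H_{mL}$ for even $m$, and $D_1$ of those for odd $m$. Let $F$ act on $\mathcal H_{mL+j}$, $0\le j<L$, as the scalar $(-1)^m(1-2j/(L-1))$. The matrices $B,D_0,D_1,F$ are Hermitian contractions, and
$$FD_0=D_0,\qquad FD_1=-D_1,\qquad\|[F,B]\|\le4/(L-1). \tag{3.1}$$

*Step 2: the projector.* On the range of each $E_m$, take a polar decomposition of $F+iB$ with a unitary factor. This gives $F+iB=VM$, where $V$ is unitary, $M\ge0$, and both commute with all $E_m$. Write $V=V_1+iV_2$ with Hermitian $V_1,V_2$, and let $S$ be the spectral projector of $V_1$ for $[0,\infty)$. With the continuous function $g(z)=\Im z/\max\{|\Re z|,|\Im z|\}$ on the unit circle, put
$$\hat A=g(V)+SD_0S+S^\perp D_1S^\perp.$$
Let $P$ be the spectral projector of $\hat A$ for $[0,\infty)$.

Set $C_m=S(E_{m-1}+E_m)$ for even $m$, and $C_m=S^\perp(E_{m-1}+E_m)$ for odd $m$. These projectors are mutually orthogonal, sum to $I$, and commute with $\hat A$. Therefore $P$ commutes with $\hat J=iL^2\sum_mmC_m$. Both $-iJ$ and $-i\hat J$ commute with $E_m$, and on its range both have their spectra in $[mL^2,(m+1)L^2]$. Consequently,
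$$\|[J,P]\|=\|P^\perp(J-\hat J)P\|\le L^2. \tag{3.2}$$

*Step 3: accuracy.* We claim that $\|PA-A_+\|\to0$ as $L\to\infty$, uniformly in $n,J,A$ and in the choice of polar factor. Otherwise there is a sequence of instances with $L\to\infty$ along which this norm is bounded away from zero. Regard the resulting bounded matrix sequences as elements of the $C^*$-algebra of bounded sequences modulo null sequences, and keep their names. Continuous functional calculus commutes with passing to this quotient.

In the quotient, $A=B+D$ with $D=D_0+D_1$, and $FB=BF$. Thus $VM$ is normal, so $VM^2V^*=M^2$ and $VM=MV$. The unital $C^*$-algebra generated by $V$ and $M$ is therefore commutative. It contains $F=MV_1$, $B=MV_2$, and
$$\mu=M\max\{|V_1|,|V_2|\}=\max\{|F|,|B|\}.$$
We have $\mu g(V)=B$ and $0\le I-\mu\le I-F^2$. Since $(I-F^2)D=0$ by (3.1), it follows that $\mu D=D=D\mu$.

Next, $SV_1=(V_1)_+$ gives $SF=F_+$. Hence
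$$SD_0=F_+D_0=D_0,\qquad SD_1=-F_+D_1=0.$$
Therefore $\hat A=g(V)+D$ and $\mu\hat A=\hat A\mu=A$. As $\mu\ge0$, we obtain
$$PA=P\hat A\mu=\hat A_+\mu=A_+,$$
which contradicts the choice of the sequence.

Finally, try $L=2,4,8,\dots$ until $\|PA-A_+\|\le\eta$. By the claim, the final $L$ is bounded in terms of $\eta$, and (3.2) completes the proof. ∎

**Theorem 3.2.** *For every $\theta\in(0,1)$ there is a constant $c_1(\theta)$ with the following property. If $\varepsilon>0$, $0\le X\le I$, $\|[J,X]\|\le\varepsilon$ and $\|RX\|\le\varepsilon$, then one can compute a projector $P$ with*
$$\rho(P)\le c_1(\theta)\varepsilon,\qquad\|P^\perp X\|\le\theta.$$
*In particular, $\operatorname{rank}P$ is at least the number of eigenvalues of $X$ greater than $\theta$.*

*Proof.* Scale $J$ and $R$ so that $\varepsilon=1$. Apply Lemma 3.1 to $A=X-tI$ with $t=\theta/3$ and $\eta=t/2$. Write the resulting projector as $P_0=UU^*$ with $U^*U=I$. Since $A_+\ge0$ and $\|A-A_+\|\le t$, we have
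$$U^*XU\ge\tfrac t2I,\qquad\|P_0^\perp X\|\le\|A-A_+\|+\eta+t\le\theta.$$
Let $P$ project onto the range of $T=XU$. Then $\sigma_{\min}(T)\ge t/2$, $\|RT\|\le1$, and
$$\|JT-TU^*JU\|=\|[J,X]U+XP_0^\perp JU\|\le1+c_0(\eta).$$
Thus $\rho(P)\le2(2+c_0(\eta))/t$. (If $P_0=0$, take $P=0$.) Moreover, $P^\perp X=P^\perp XP_0^\perp$ has norm at most $\theta$. The rank statement follows from $\|X-PX\|\le\theta$. ∎

**Remark 3.3.** In Example 1.1(a), take $1\le\ell<n$ and $X=\operatorname{diag}(\min\{1,(j-1)/\ell\})_{j=1}^n$. Then $RX=0$ and $\|[J,X]\|\le2/\ell$, and $n-\ell$ eigenvalues of $X$ equal $1$. Hence $r_{n-\ell}\le2c_1(1/2)/\ell$.

### 3.2 Adding undamped modes

The next result adds $d$ modes at once, without a loss that accumulates from mode to mode.

**Theorem 3.4.** *There is an absolute constant $c_2$ with the following property. Let $P$ be a projector, let $d\ge1$ be an integer, and let $(Y,N)\in\mathcal C$ satisfy*
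$$Y\le I,\qquad\operatorname{tr}Y\ge d,\qquad\operatorname{tr}(P^\perp Y)\ge\frac d2,\qquad\|P^\perp YP^\perp\|\le\frac1{80}.$$
*If $\beta>0$ and $\beta\ge(\rho(P)+\phi(Y,N))\sqrt{\operatorname{tr}Y/d}$, then one can compute a projector $\hat P$ with*
$$\operatorname{rank}\hat P\ge\operatorname{rank}P+d,\qquad\rho(\hat P)\le c_2\beta.$$

*Proof.* Scale $J,R$ by $1/\beta$ and $N$ by $1/\beta^2$, so that $\beta=1$. Let $T_0,\Lambda$ be given by Lemma 2.3. We have
$$G(P^\perp T_0,\Lambda)=\begin{bmatrix}P^\perp&0\\0&I\end{bmatrix}G(T_0,\Lambda)-\begin{bmatrix}[J,P]\\ RP\end{bmatrix}T_0.$$
This matrix has spectral norm at most $1$ and Frobenius norm at most $\sqrt d$. Multiply $P^\perp T_0$ by a suitable scalar in $(0,1]$, and delete its zero columns together with the corresponding entries of $\Lambda$. We obtain $T$ and $G=G(T,\Lambda)$ with
$$PT=0,\quad\|T\|_F^2=d/2,\quad\|T\|^2\le1/80,\quad\|G\|\le1,\quad\|G\|_F^2\le d.$$

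Let $t_i$ and $g_i$ be the columns of $T$ and $G$, and put
$$p_i=\frac{2\|t_i\|^2}{d},\qquad v_i=\frac1{\|t_i\|}\begin{bmatrix}t_i\\ g_i/\sqrt{80}\end{bmatrix}.$$
Then $B=\sum_ip_iv_iv_i^*$ satisfies $\operatorname{tr}B\le2$ and $\|B\|\le1/(20d)$. Apply Lemma 2.4 with $m=10d$. The selected sum has norm at most $5$. Let $\hat T$ have the selected unit vectors $t_i/\|t_i\|$ as columns, and let the diagonal matrix $\hat\Lambda$ contain the corresponding entries of $\Lambda$. Then
$$P\hat T=0,\qquad\|\hat T\|^2\le5,\qquad\|G(\hat T,\hat\Lambda)\|\le20.$$

The matrix $\hat T\hat T^*$ has trace $10d$, rank at most $10d$, and norm at most $5$. At least $d$ of its eigenvalues are therefore $\ge1/2$, since otherwise its trace would be less than $5d+5d$. It follows that
$$X=P+\tfrac15\hat T\hat T^*$$
satisfies $0\le X\le I$ and has at least $\operatorname{rank}P+d$ eigenvalues $\ge1/10$.

With $W=J\hat T-\hat T\hat\Lambda$, we have $[J,\hat T\hat T^*]=W\hat T^*+\hat TW^*$. Hence $\|[J,X]\|\le1+8\sqrt5<19$, and likewise $\|RX\|\le1+4\sqrt5<19$. Theorem 3.2 with $\theta=1/11$ gives the result, with $c_2=19c_1(1/11)$. ∎

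### 3.3 Bounds from one semidefinite program

Define $s_k\ge0$ by the SDP
$$s_k^2=\min\{\phi(Y,N)^2:(Y,N)\in\mathcal C,\ Y\le I,\ \operatorname{tr}Y=k\}. \tag{3.3}$$

**Theorem 3.5.** *There is an absolute constant $c_3$ such that, for every DH system and all $1\le j\le k\le n$,*
$$s_k\le r_k,\qquad r_j\le c_3\sqrt{\frac{k}{k-j+1}}\;s_k.$$
*Moreover, $s_1=r_1$.*

*Proof.* Let $P$ be a projector of rank $k$. Then $Y=P$, $Z=P^\perp JP$ and $N=ZZ^*$ satisfy (2.2), and $\phi(Y,N)=\rho(P)$. Hence $s_k\le r_k$.

For $k=1$, factor a minimizer by Lemma 2.3. Each column $t_i$ and its residual $g_i$ satisfy $\|g_i\|\ge r_1\|t_i\|$ by Lemma 2.2. Summing the squares gives $s_1\ge r_1$.

For the upper bound, fix $\varepsilon>s_k$ and a minimizer $(Y,N)$. Then $\|[J,Y]\|\le2\varepsilon$ by (2.2), and $\|RY\|\le\varepsilon$. Theorem 3.2 gives $P$ with $\rho(P)\le2c_1(1/80)\varepsilon$ and $\|P^\perp Y\|\le1/80$. If $\operatorname{rank}P\ge j$, then $r_j\le\rho(P)$. Otherwise $d=k-\operatorname{rank}P\ge k-j+1$ and $\operatorname{tr}(P^\perp Y)\ge d$, so Theorem 3.4 yields
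$$r_j\le r_k\le c_2\big(1+2c_1(1/80)\big)\sqrt{k/d}\;\varepsilon.$$
Let $\varepsilon$ decrease to $s_k$. ∎

**Remark 3.6.** No perturbation smaller than $s_k$ creates $k$ undamped modes, while one of size $O(s_k)$ creates at least $0.99k$. The square root in Theorem 3.5 cannot be removed. For $J=0$ and $R=\operatorname{diag}(0_{j-1},I_k)$, we have $r_j=1$. On the other hand, $N=0$ and $Y=\operatorname{diag}(I_{j-1},\frac{k-j+1}{k}I_k)$ give $s_k^2\le(k-j+1)/k$. In particular, $s_k$ can underestimate $r_k$ by a factor $\sqrt k$. Section 4 removes this loss.

### 3.4 Real perturbations

**Theorem 3.7.** *For every real DH system and every $k$,*
$$r_k\le r_k^{\mathbb R}\le10\sqrt5\,r_k.$$
*More precisely, from every projector $P$ one can compute a real projector $P'$ with $\operatorname{rank}P'\ge\operatorname{rank}P$ and $\rho(P')\le10\sqrt5\,\rho(P)$.*

*Proof.* Let $P=UU^*$ have rank $k$, where $U^*U=I$ and $U^*JU=i\Omega$ is diagonal. Put $W=JU-iU\Omega$ and $\alpha=\|W\|=\|P^\perp JP\|$. Split the range of $P$ as $\mathcal V_+\oplus\mathcal V_0\oplus\mathcal V_-$, according to whether the entry of $\Omega$ lies above, in, or below $[-2\alpha,2\alpha]$. Split $U,W,\Omega$ correspondingly.

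Let $H=U_+^TU_+$. Since $U_+^TJU_+=iH\Omega_++U_+^TW_+$ is skew-symmetric, we have $\|H\Omega_++\Omega_+H\|\le2\alpha$. As $\Omega_+>2\alpha I$, solving this Lyapunov equation gives $\|H\|\le1/2$. The same argument applies to $\mathcal V_-$. Using $\Re(u^Tu)=\|\Re u\|^2-\|\Im u\|^2$, we obtain
$$\|\Re u\|\ge\|u\|/2\quad\text{and}\quad\|\Im u\|\ge\|u\|/2\qquad\text{for }u\in\mathcal V_\pm. \tag{3.4}$$

For a nonzero $u=u_++u_0+u_-$, put $p=u_++u_0$ and $q=u_-+u_0$. Normalize so that $\|p\|^2+\|q\|^2=1$, and let $\delta=(\|\Re p\|^2+\|\Im q\|^2)^{1/2}$. By the Cauchy–Schwarz inequality,
$$\|u_0\|^2=(\Re p)^T\Re q+(\Im p)^T\Im q\le\delta.$$
By (3.4), $(\|u_+\|^2+\|u_-\|^2)^{1/2}\le2(\delta+\|u_0\|)$. Hence $1\le4(\delta+\sqrt\delta)^2+2\delta$, which forces $\delta>1/10$.

Consider the real quadratic form $\psi(p)=\|\Re p\|^2-\|p\|^2/100$. We have shown that $\psi(p)+\psi(iq)$ is positive definite on a space of real dimension $2k$. Thus the positive indices of $\psi$ on $\mathcal V_+\oplus\mathcal V_0$ and on $\mathcal V_-\oplus\mathcal V_0$ sum to at least $2k$. Suppose that the first is at least $k$; the other case is symmetric. By (3.4), $\psi$ is positive definite on $\mathcal V_+$. Extend $\mathcal V_+$ to a maximal real-linear subspace $\mathcal W\subseteq\mathcal V_+\oplus\mathcal V_0$ on which $\psi$ is positive definite. Then $\Re\mathcal W\subseteq\mathbb R^n$ has dimension at least $k$, and $\|p\|\le10\|\Re p\|$ on $\mathcal W$.

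Obtain $\Omega'$ from $\Omega$ by setting $\Omega_0$ to zero, and let $K=iU\Omega'U^*$. Then $K\mathcal W\subseteq\mathcal V_+\subseteq\mathcal W$. Since $U^*W=0$, we also have $\|(J-K)P\|\le\sqrt5\,\alpha$. For $x=\Re p$ with $p\in\mathcal W$, it follows that
$$\operatorname{dist}(Jx,\Re\mathcal W)\le\|(J-K)p\|\le10\sqrt5\,\alpha\|x\|,\qquad\|Rx\|\le10\|RP\|\|x\|.$$
Take $P'$ to be the projector onto $\Re\mathcal W$, and apply Lemma 2.2. ∎

## 4 Computation of nearly optimal perturbations

The weakness of (3.3) is that its trace term averages a few expensive modes with many cheap ones. We repair this by requiring that the modes still missing from a current projector be cheap on their own. The algorithm alternates between rounding and imposing this requirement, in the spirit of the round-or-cut method of combinatorial optimization [7].

To test a level $\varepsilon>0$, divide $J$ and $R$ by $\varepsilon$. For a projector $P$ with $d=k-\operatorname{rank}P\ge1$, let $\mathcal K(P)$ be the set of matrices $X$ such that
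$$0\le X\le I,\qquad\|[J,X]\|\le1,\qquad\|RX\|\le1, \tag{4.1}$$
and such that some $(Y,N)\in\mathcal C$ satisfies
$$Y\le X,\quad\operatorname{tr}Y=d,\quad\operatorname{tr}(PY)\le d/2,\quad\phi(Y,N)\le7(1+\rho(P)). \tag{4.2}$$
This set is compact and convex, and it is described by linear matrix inequalities of order $O(n)$. The key fact is that it contains every solution of the original problem at this level, however $P$ was chosen.

**Lemma 4.1.** *Let $P_\star$ be a projector of rank $k$ with $\rho(P_\star)\le1$. Then $P_\star\in\mathcal K(P)$ for every projector $P$ of rank less than $k$.*

*Proof.* Clearly $P_\star$ satisfies (4.1). Write $P_\star=UU^*$ with $U^*U=I$, and put $\Lambda=U^*JU$ and $W=JU-U\Lambda$. Then $U^*W=0$ and $\|W\|^2+\|RU\|^2\le1$.

The kernel of $PU$ has dimension at least $d$. Choose $F\in\mathbb C^{k,d}$ with $F^*F=I$ and $PUF=0$. The matrix $x(t)=Ue^{t\Lambda}F$ has orthonormal columns, and
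$$\frac{\mathrm d}{\mathrm dt}Px=JPx-[J,P]x-PWe^{t\Lambda}F,\qquad Px(0)=0.$$
Since $e^{tJ}$ is unitary, $\|Px(t)\|\le(1+\rho(P))t$. This is at most $1/2$ for $0\le t\le\tau:=1/(2+2\rho(P))$.

Let $w(t)=\sqrt{2/\tau}\sin(\pi t/\tau)$, so that $\int_0^\tau w^2=1$ and $\int_0^\tau\dot w^2=\pi^2/\tau^2$. Put
$$\xi=wx,\qquad\zeta=J\xi-\dot\xi=wWe^{t\Lambda}F-\dot wx,$$
and
$$Y=\int_0^\tau\xi\xi^*,\qquad Z=\int_0^\tau\zeta\xi^*,\qquad N=\int_0^\tau\zeta\zeta^*.$$
These matrices satisfy (2.2), because $\xi$ vanishes at both endpoints. Also $Y\le P_\star$, $\operatorname{tr}Y=d$ and $\operatorname{tr}(PY)\le d/4$.

Finally, $U^*W=0$ gives $\|\zeta\|^2+\|R\xi\|^2\le w^2+\dot w^2$. Since $\zeta$ and $\xi$ have $d$ columns, both terms in the definition of $\phi(Y,N)^2$ are at most
$$1+\pi^2/\tau^2\le49(1+\rho(P))^2.\qquad∎$$

**Algorithm 4.2 (test at level $\varepsilon$).** Scale as above, and set $\theta=1/160$ and $X_0=0$. For $j=0,1,\dots,k/\theta^2$, do the following.

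1. Apply Theorem 3.2 to $X_j$ to obtain $P_j$ with $\rho(P_j)\le c_1(\theta)$ and $\|P_j^\perp X_j\|\le\theta$. If $\operatorname{rank}P_j\ge k$, return $P_j$.
2. If $\mathcal K(P_j)$ is empty, reject. Otherwise let $X_{j+1}$ be the point of $\mathcal K(P_j)$ nearest to $X_j$ in the Frobenius norm, and let $(Y,N)$ be an associated pair in (4.2).
3. If $\|X_{j+1}-X_j\|_F\le\theta$, return the projector obtained by applying Theorem 3.4 to $P_j$ and $(Y,N)$ with $d=k-\operatorname{rank}P_j$.

Reject if the loop ends without returning a projector.

Every $X_j$ satisfies the same bounds (4.1). For this reason the constants lost in rounding do not multiply from one iteration to the next.

**Theorem 4.3.** *There is an absolute constant $C$ with the following property. Consider a DH system (1.1), the norm (2.1), and an index $k$ with $r_k>0$. Then one can compute a number $\varepsilon$ and a perturbation $(\Delta_J,\Delta_R)\in S_i$ with at least $k$ undamped modes such that*
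$$\varepsilon<r_k\le|||(\Delta_J,\Delta_R)|||\le C\varepsilon.$$
*For a real system, the perturbation can be chosen real. In exact arithmetic, after the reduction to $Q=I$, the computation uses $O\big(k(1+\log(\|R\|/r_k))\big)$ SDPs, spectral decompositions and elementary matrix operations, all with matrices of order $O(n)$.*

*Proof.* We first analyze one test, in the scaled variables.

*A returned projector is good.* In Step 1 it has rank at least $k$ and $\rho\le c_1(\theta)$. In Step 3, the inequality $0\le Y\le X_{j+1}$ gives
$$\|P_j^\perp YP_j^\perp\|\le\|P_j^\perp X_j\|+\|X_{j+1}-X_j\|\le2\theta=\frac1{80}.$$
The other hypotheses of Theorem 3.4 follow from (4.1) and (4.2), with $\beta=8(1+\rho(P_j))$. So in both cases the returned projector has rank at least $k$. In the unscaled variables it satisfies $\rho\le c_4\varepsilon$, where
$$c_4=\max\{c_1(\theta),\,8c_2(1+c_1(\theta))\}.$$

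*A rejection implies $r_k>\varepsilon$.* Suppose that the scaled radius is at most $1$, and take an optimal projector $P_\star$ of rank $k$. By Lemma 4.1, it belongs to every $\mathcal K(P_j)$, so Step 2 never rejects. The nearest-point property of convex sets gives
$$\|X_{j+1}-P_\star\|_F^2\le\|X_j-P_\star\|_F^2-\|X_{j+1}-X_j\|_F^2.$$
The squared distance to $P_\star$ starts at $k$ and drops by more than $\theta^2$ in every iteration that does not return. Hence the algorithm returns before the loop ends.

*The search over levels.* Run the test for $\varepsilon=\|R\|,\|R\|/2,\|R\|/4,\dots$ until the first rejection. The first test does not reject, because $r_k\le\rho(I)=\|R\|$. Every test with $\varepsilon<r_k/c_4$ must reject. Thus there are $O(1+\log(\|R\|/r_k))$ tests.

At the first rejection we have $\varepsilon<r_k$, and the preceding test has returned a projector with $\rho\le2c_4\varepsilon$. For a real system, replace it by the real projector from Theorem 3.7. Lemma 2.2 then gives the perturbation, with $C=20\sqrt5\,c_4$.

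One test has $O(k)$ iterations, each with one SDP and a bounded number of matrix operations. It calls Theorem 3.4 at most once, and that call takes at most $10k$ greedy steps. ∎

The algorithm does not need the numerical values of the constants. Since it returns both a lower bound and a perturbation, the ratio achieved on a given system can be read off afterwards. The condition $r_k>0$ holds for all $k$ if the system is asymptotically stable.

**Corollary 4.4.** *Consider a minimal lossless port-Hamiltonian system $\dot x=Jx+Bu$, $y=B^*x$, of order $n$, and let $0\le m<n$. Among all perturbations $(\Delta_J,\Delta_B)$ with $\Delta_J^*=-\Delta_J$ that reduce the McMillan degree to at most $m$, the least value of $(\|\Delta_J\|^2+\|\Delta_B\|^2)^{1/2}$ equals the radius $r_{n-m}$ for $R=(BB^*)^{1/2}$. The algorithm of Theorem 4.3 yields such a perturbation within the factor $C$ of the optimum.*

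*Proof.* For a lossless system, the unobservable subspace is the orthogonal complement of the controllable subspace. Hence the perturbed degree is at most $m$ exactly when some projector $P$ of rank at least $n-m$ commutes with $J+\Delta_J$ and satisfies $P(B+\Delta_B)=0$. For fixed $P$, the smallest norms are $\|P^\perp JP\|$ and $\|PB\|=\|RP\|$. They are attained by $\Delta_J$ from Lemma 2.2 and by $\Delta_B=-PB$. ∎

## 5 Limits of approximation

In this section the matrix entries have rational real and imaginary parts, and $k$ is part of the input. To approximate $r$ within a factor $\gamma$ means to compute a number in $[r,\gamma r]$. Widely separated frequencies turn our problem into column selection, for which related hardness results are known [8]. The second reduction below uses the problem of finding a solvable subsystem of linear equations, as studied in [2].

Let $\Omega=\operatorname{diag}(1,\dots,n)$. For an invertible matrix $T$ and an index set $\mathcal I$, let $\Pi_{\mathcal I}$ project onto the span of the columns of $T$ indexed by $\mathcal I$.

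**Lemma 5.1.** *Let $K^*=-K$, $\|K\|\le b$ and $L\ge4b>0$. If $\mathcal V$ is a $k$-dimensional invariant subspace of $iL\Omega+K$, then the projector $\Pi$ onto $T\mathcal V$ satisfies*
$$\|\Pi-\Pi_{\mathcal I}\|\le2\sqrt n\,b\,\|T\|\|T^{-1}\|/L$$
*for some $\mathcal I$ with $|\mathcal I|=k$.*

*Proof.* By Weyl's inequality, the eigenvalues are simple and the $j$-th lies within $b$ of $iLj$. The component orthogonal to $e_j$ of a corresponding unit eigenvector has norm at most $b/(L-b)$. With a suitable phase, the eigenvector is therefore within $2b/L$ of $e_j$. The space $\mathcal V$ is spanned by $k$ of these eigenvectors. This gives the stated bound for $\|\Pi^\perp\Pi_{\mathcal I}\|$, which equals $\|\Pi-\Pi_{\mathcal I}\|$ because the ranks agree. ∎

**Theorem 5.2.** *The following tasks are NP-hard.*

(a) *Approximating $r_k$ within any fixed factor less than $2/\sqrt3$, even for $Q=I$.*

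(b) *Approximating within $2^n$ the radius obtained by replacing $S_i$ with $S_d$, even for $Q=I$.*

(c) *Approximating within $2^n$ the radius obtained by replacing (2.1) with $(\|\Delta_J\|^2+\|\Delta_R\|^2)^{1/2}$, for general $Q>0$.*

*Proof.* In each case $(0,-R)$ is admissible, so only perturbations with $\|\Delta_J\|\le\|R\|$ matter. An integer $L$ of polynomial bit length then makes the error in Lemma 5.1 negligible compared with the gaps below. Conversely, every coordinate subspace is invariant under $iL\Omega$ and is thus available with $\Delta_J=0$.

(a) Let $A$ be the adjacency matrix of a graph of maximum degree three. Take $T=I$, $J=iL\Omega$, and a rational positive semidefinite approximation $R$ of $(3I+A)^{1/2}$. By Lemmas 2.2 and 5.1, $r_k$ can be made arbitrarily close to
$$\min_{|\mathcal I|=k}\|(3I+A)_{\mathcal I\mathcal I}\|^{1/2}.$$
This equals $\sqrt3$ if the graph has an independent set of size $k$, and it is at least $2$ otherwise. Deciding which case holds is NP-hard [14].

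For (b) and (c), we use the partition problem [14] in the following form: given positive integers $w_1,\dots,w_m,t$, decide whether $w^T\xi=t$ for some $\xi\in\{-1,1\}^m$. Write the $2m+1$ equations
$$\xi_j=1,\quad\xi_j=-1\quad(1\le j\le m),\qquad w^T\xi=t$$
as $a_i^T\xi=b_i$. Put $n=3m+2$, $k=m+1$ and $\kappa=2+\sum_jw_j$, and let $0<\eta<1$ be rational. In $\mathbb C\oplus\mathbb C^m\oplus\mathbb C^{2m+1}$, let $z=(1,0,0)$, and let $T$ be the invertible triangular matrix with columns
$$\eta^{-1}z,\qquad(1,e_j,0)\quad(1\le j\le m),\qquad(\eta b_i,a_i,\eta e_i/\kappa)\quad(1\le i\le2m+1).$$

Suppose that a solution $\xi$ exists, and choose the $k$ columns belonging to the equations that it satisfies. Every $(y_0,y_1,y_2)$ in their span has $y_0=\eta\xi^Ty_1$. Thus
$$\|\Pi_{\mathcal I}z\|\le\eta\sqrt m\quad\text{for some }\mathcal I\text{ with }|\mathcal I|=k. \tag{5.1}$$
If no solution exists, then
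$$\|\Pi_{\mathcal I}z\|\ge1/\sqrt2\quad\text{for all }\mathcal I\text{ with }|\mathcal I|=k. \tag{5.2}$$
This is clear if $\mathcal I$ contains one of the first $m+1$ columns. Otherwise the chosen equations either include a contradictory pair, or consist of one equation from each pair together with the last equation. In both cases there is an integer vector $c$, supported on the chosen equations, with $\|c\|\le\kappa$, $\sum c_ia_i=0$ and $|\sum c_ib_i|\ge1$. The vector $\eta(\sum c_ib_i,0,c/\kappa)$ lies in the span of the chosen columns, which proves (5.2).

(b) Take $Q=I$, $J=iL\Omega$ and $R=T^*T$. Suppose that $\Delta_R\le0$ and that $R+\Delta_R$ vanishes on $\mathcal V$. Then $\|Rx\|^2\le\|\Delta_R\|\,x^*Rx$ for $x\in\mathcal V$. Hence $\|\Delta_R\|\ge\|\Pi T\|^2$, where $\Pi$ projects onto $T\mathcal V$. Equality is attained by the admissible choice $\Delta_R=-T^*\Pi T$. The radius is therefore arbitrarily close to $\min_{\mathcal I}\|\Pi_{\mathcal I}T\|^2$.

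Let $T'$ be $T$ without its first column. Its norm is bounded independently of $\eta$. The minimum is at most $(\sqrt m+\|T'\|)^2$ under (5.1), and at least $\eta^{-2}/2$ under (5.2).

(c) Take $Q=TT^*$, $J=iLT^{-*}\Omega T^{-1}$ and $R=zz^*$. A vector $x$ is an undamped mode of the perturbed system exactly when $c=T^*x$ satisfies
$$(iL\Omega+T^*\Delta_JT)c=i\omega c,\qquad(R+\Delta_R)Tc=0$$
for some real $\omega$. By Lemma 5.1 and the construction of $\Delta_R$ in Lemma 2.2, the radius is arbitrarily close to $\min_{\mathcal I}\|R\Pi_{\mathcal I}\|=\min_{\mathcal I}\|\Pi_{\mathcal I}z\|$.

In both (b) and (c), a number $\eta$ of polynomial bit length makes the ratio between the two cases exceed $2^n$. ∎

## 6 Conclusions

In the energy norm, the distance from a DH system to the DH systems with any prescribed number of undamped modes can be determined up to an absolute constant by semidefinite programming and spectral decompositions. The method also produces a nearly optimal perturbation, which is real for real data. Unless P = NP, no polynomial-time method achieves factors arbitrarily close to $1$. Under the same assumption, none achieves any constant factor for the class $S_d$, or for the unweighted norm with arbitrary $Q$.

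The constant in Theorem 4.3 has not been evaluated, and this proof should be expected to give a very large value. We have made no rounding error analysis and no numerical experiments. Obtaining a small explicit constant remains open. So do the corresponding problems for descriptor systems and for perturbations that may make $R$ indefinite.
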